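# A randomized method for estimating normal probabilities from few matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be the distribution function of a nondegenerate normal vector $Lx$ of dimension $n\ge 13$. We construct an unbiased estimate of $F(z)$ that uses at most $5m$ matrix–vector products with $L$ or $L^T$, and $O(nm^3)$ further operations. Its root-mean-square error is at most $4\log n/m$ for every such $L$ and every $z$, in contrast to the rate $m^{-1/2}$ of ordinary simulation. If the variances are 1 and the correlations are at most $\rho<1$ in absolute value, then $13m$ products give the whole gradient with error $O\big(\log^{3/2}n/(m\sqrt{1-\rho^2})\big)$. Conversely, a method that accesses $L$ through $q\le n/8$ products cannot guarantee an error in $F(z)$ of smaller order than $\log q/q$, or than $1/q$ in the case of unit variances.

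**Keywords** Probabilistic programming · Multivariate normal distribution · Variance reduction · Matrix–vector complexity

## 1 Introduction

We consider the estimation of the distribution function

$$F(z)=\mathrm P(\xi\le z),\qquad \xi=Lx, \tag{1}$$

where $x\in\mathbb R^d$ has independent standard normal components and $L$ is an $n\times d$ matrix. The covariance matrix of $\xi$ is $\Sigma=LL^T$. We measure effort by the number of *products*, meaning vectors $Lv$ or $L^Tw$ computed for $v,w$ of our choice. A sample of $\xi$ takes one product, and a column of $\Sigma$ takes two. This count matters when $L$ is large and dense, or is only available as a program that maps random loads to constrained quantities. *Error* will always mean root-mean-square error.

Our motivation is the probability maximization method of Fábián et al. (2019). That method needs accurate function values, and unbiased gradient estimates whose variance decreases as the optimization progresses. Its authors propose to obtain these by simulation, regulating accuracy through the sample size. One of the procedures they discuss, due to Deák (1980), recycles its products. Having computed the images of $n$ orthonormal directions, it evaluates many further directions, formed as normalized sums. However, $n$ products are enough to read the whole matrix. We ask how much accuracy recycling can give when the number of products is well below $n$.

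Let us recall the related approaches. Crude simulation reaches an error $\epsilon$ with $O(\epsilon^{-2})$ samples. The procedures of Genz (1992), Szántai (1988) and Botev (2017) often have a much smaller variance, and quasi-random points can improve the rate in a fixed dimension. Teng et al. (2015) studied other direction sets for Deák's procedure. For high dimensions, Azzimonti and Ginsbourger (2018) treat a random set of important components by quadrature and the remaining ones by nested simulation. Kahalé (2019) avoids factorizing $\Sigma$ by running a Markov chain, and Cao and Katzfuss (2023) make samples cheaper by approximating the distribution. To our knowledge, the best previous bound on the number of products that holds uniformly in $L$ and $z$ is $\min\{n,O(\epsilon^{-2})\}$.

We show that $O(\epsilon^{-1}\log n)$ products suffice. The general plan is to treat a small subspace exactly and to sample its complement. We take this plan from the trace estimator Hutch++ of Meyer et al. (2021), which needs $O(\epsilon^{-1})$ products for a positive semidefinite matrix. Two steps make it applicable to a probability. First, recycling $m$ samples reduces the variance to $O(m^{-2})$, except for a term that comes from the quadratic part of the integrand. Second, for a polyhedron most of that quadratic part is captured by the constraints at which a few random lines leave the polyhedron.

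Section 2 describes the recycling scheme, and Sect. 3 the selection of constraints. Up to Sect. 5 we work under

**Assumption 1** The matrix $L$ has rank $n$, and $n\ge13$.

In Sect. 4 we combine the two steps, and estimate $F(z)$ with error $4\log n/m$ from $5m$ products. Section 5 deals with gradients, under the additional

**Assumption 2** We have $\Sigma_{ii}=1$ for every $i$, and $|\Sigma_{ij}|\le\rho<1$ for $i\ne j$.

There, a single set of $13m$ products serves all $n$ partial derivatives. Section 6 contains the lower bounds. They show that, for general variances, our error bound for function values has the optimal order when $n$ lies between $8q$ and a fixed power of $q$, where $q$ is the number of products.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The standard normal measure of a Euclidean space is $\gamma$, and its density in dimension $k$ is $\varphi_k$. Moreover $\varphi=\varphi_1$, and $\Phi$ is the corresponding distribution function. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

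## 2 Recycling a small sample

In this section an index set $S\subseteq\{1,\dots,n\}$ is given. Let $V\subseteq\mathbb R^d$ be the span of the corresponding rows of $L$, and let $Q$ be the orthogonal projection onto $V^\perp$. A *recycled sample* consists of the vectors

$$X_l=w_l+\sum_{j=1}^m u_{lj}\,Qg_j\qquad(l=1,\dots,m^2). \tag{2}$$

Here $g_1,\dots,g_m$ are standard normal in $\mathbb R^d$, the $w_l$ are standard normal in $V$, and the $u_l$ are uniform on the unit sphere of $\mathbb R^m$. All these vectors are independent.

We shall only need the images $LX_l$. If $\xi=Lg$, then

$$LQg=\xi-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\xi_S .$$

The vector $Lw_l$ can be generated as $\Sigma_{\cdot S}\Sigma_{SS}^{-1/2}\zeta_l$ with a standard normal $\zeta_l\in\mathbb R^{|S|}$. Hence the $m^2$ images are obtained from $m$ samples of $\xi$ and $|S|$ columns of $\Sigma$. For $|S|=O(m)$, this takes $O(nm^3)$ arithmetic operations.

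With gradients in mind, we allow integrands of two vector arguments.

**Proposition 3** *Let $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be bounded and measurable. With independent standard normal $x,y$, put*

$$B_x=\mathrm E\big[f(x,y)(xx^T-I)\big],\qquad B_y=\mathrm E\big[f(x,y)(yy^T-I)\big].$$

*Let $(X_l)$ and $(Y_l)$ be independent recycled samples. Then $\widehat f=m^{-2}\sum_l f(X_l,Y_l)$ is an unbiased estimate of $\mathrm Ef(x,y)$, and*

$$\operatorname{Var}\widehat f\ \le\ \frac{4}{m^2}\operatorname{Var}f(x,y)+\frac{\|QB_x\|^2+\|QB_y\|^2}{2m}. \tag{3}$$

*Proof* Condition on the unit vectors of both samples. Each pair $(X_l,Y_l)$ is then standard normal, which proves unbiasedness. For $l\ne l'$, the vectors $X_l,X_{l'}$ are jointly normal with cross-covariance $cQ$, where $c=u_l^Tu_{l'}$. The same holds for $Y_l,Y_{l'}$, with an independent copy $c'$ of $c$.

Let $h=\mathrm E[f(x,y)\mid Qx,Qy]$. In the Hermite expansion of $h$, let $h_{jk}$ be the component of degree $j$ in $Qx$ and degree $k$ in $Qy$. Mehler's formula (see, e.g., Janson 1997) gives

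$$\operatorname{Cov}\big(f(X_l,Y_l),f(X_{l'},Y_{l'})\big)=\sum_{j+k\ge1}\mathrm E(c^j)\,\mathrm E(c'^{\,k})\,\mathrm E(h_{jk}^2). \tag{4}$$

The odd moments of $c$ vanish, while $\mathrm Ec^2=1/m$ and $\mathrm Ec^4=3/(m(m+2))$. As $|c|\le1$, the terms with $j+k\ge4$ add up to at most $3m^{-2}\operatorname{Var}f$. Only $h_{20}$ and $h_{02}$ remain. We have

$$h_{20}=\tfrac12\operatorname{tr}\big(QB_xQ\,(xx^T-I)\big),\qquad \mathrm E(h_{20}^2)=\tfrac12\|QB_xQ\|^2\le\tfrac12\|QB_x\|^2,$$

and similarly for $h_{02}$. Finally, the terms with $l=l'$ contribute $m^{-2}\operatorname{Var}f$ to the variance of $\widehat f$. □

If $f$ depends on $x$ only, then $B_y=0$ and the second sample is not needed. It remains to find a set $S$ of size $O(m)$ that makes the last numerator in (3) about $1/m$.

## 3 Finding the important constraints

### 3.1 Faces of the polyhedron

Let $a_i^T$ be the $i$th row of $L$ scaled to unit length, and let $b_i=z_i/\sqrt{\Sigma_{ii}}$. This scaling is only used in the analysis. We have $F(z)=\gamma(K)$ with

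$$K=\{x\in\mathbb R^d\mid a_i^Tx\le b_i\ \ (i=1,\dots,n)\}.$$

We need two elementary facts about convex sets, the first of which is well known.

**Observation 4** *Let $D\subseteq\mathbb R^k$ be convex with $\gamma(D)>0$, and let $\overline x$ be the mean of $\gamma$ conditioned on $D$. Then*

(a) $\|\overline x\|^2\le-2\log\gamma(D)$,

(b) $\gamma(sD)\ge\gamma(D)^{s^2}$ *for $s\ge1$.*

*Proof* By Jensen's inequality,

$$e^{\|\overline x\|^2}\le\mathrm E\big[e^{\overline x^Tx}\mid x\in D\big]\le e^{\|\overline x\|^2/2}/\gamma(D),$$

which is (a). Let $\psi(s)=-\log\gamma(sD)$. Differentiating $\gamma(sD)=\int_Ds^k\varphi_k(sx)\,dx$, we get

$$s\psi'(s)=\mathrm E\big[\|x\|^2\mid x\in sD\big]-k.$$

A standard normal vector conditioned on a convex set has covariance matrix $\preceq I$ (Brascamp and Lieb 1976). Together with (a), this gives $s\psi'(s)\le2\psi(s)$. Hence $\psi(s)/s^2$ is nonincreasing, which is (b). □

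Let $J$ be a set of $k$ indices, where $k=1$ or $2$. Put $E_J=\operatorname{span}\{a_j\mid j\in J\}$. The face of $K$ on which these constraints are active has the form

$$K_J=c_J+D_J,\qquad c_J\in E_J,\quad D_J\subseteq E_J^\perp .$$

The set $D_J$ is convex, and $\gamma(D_J)>0$ by Assumption 1. Let $\mu_J$ be the integral of $\varphi_d$ over $K_J$ with respect to $(d-k)$-dimensional volume, and let $\overline x_J$ be the corresponding center of mass. Then

$$\mu_J=(2\pi)^{-k/2}e^{-\lambda_J^2/2},\qquad\text{where}\quad\lambda_J=\sqrt{\|c_J\|^2-2\log\gamma(D_J)}. \tag{5}$$

From Observation 4(a) and $a_j^Tc_J=b_j$, it follows that

$$\|\overline x_J\|\le\lambda_J\qquad\text{and}\qquad|b_j|\le\lambda_J\quad(j\in J). \tag{6}$$

In subscripts we write $i$ for $\{i\}$, and $ij$ for $\{i,j\}$.

### 3.2 Probing with random lines and planes

Set

$$\Lambda=\sqrt{2\log n},\qquad\alpha=\frac{\Lambda}{\sqrt{1+\Lambda^2}},\qquad r=\frac1{\sqrt{1+\Lambda^2}} .$$

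Then $\alpha^2+r^2=1$. Since $n\ge13$, we have $\Lambda^2\ge5$ and $\alpha r\ge5/(6\Lambda)$.

A *probe of order $k$* draws independent samples $\xi^0,\dots,\xi^k$ of $\xi$, and solves the following linear programming problem in $k$ variables:

$$\max\ t_1\quad\text{subject to}\quad\alpha\xi^0+t_1\xi^1+\dots+t_k\xi^k\le z. \tag{7}$$

The data have a joint density. Hence, almost surely, an optimal solution is unique and has exactly $k$ active constraints whenever it exists. The probe returns the indices of these constraints. It returns the empty set if (7) is infeasible or unbounded. Solving (7) takes $O(n)$ operations for $k=1$, and $O(n\log n)$ operations for $k=2$.

Let $p_J$ be the probability that a probe of order $|J|$ returns $J$. The next statement shows that a face of significant weight is found with a correspondingly large probability.

**Proposition 5** *We have*

$$p_i\ \ge\ \frac{0.66}{\Lambda}\;\mu_i\,e^{-\lambda_i^2/(2\Lambda^2)}. \tag{8}$$

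*Under Assumption 2, we also have*

$$p_{ij}\ \ge\ \frac{\sqrt{1-\rho^2}}{6(\Lambda^2+\lambda_{ij}^2)}\;\mu_{ij}\,e^{-\lambda_{ij}^2/(2\Lambda^2)}. \tag{9}$$

*Proof* Fix $J$ with $|J|=k$, and identify $E_J$ with $\mathbb R^k$ by an orthonormal basis. Write $\xi^j=Lx^j$. Let $w$ be the component of $x^0$ in $E_J$, and let $W$ be the $k\times k$ matrix whose columns are the components of $x^1,\dots,x^k$. Let $T$ be the $k\times k$ matrix with rows $a_j^T$ $(j\in J)$.

The constraints in $J$ are active at the point $t$ that solves $\alpha w+Wt=c_J$. Up to a null event, the probe returns $J$ exactly when this point is feasible and the objective vector of (7) lies in the cone generated by the rows of $TW$. Given $w$ and $W$, feasibility has probability $\gamma(D_J/\sqrt v)$, where

$$v=\alpha^2+\|t\|^2 .$$

By orthogonal invariance of $(x^1,\dots,x^k)$, the value $p_J$ does not change if the objective vector is replaced by a uniformly distributed unit vector. The cone condition then holds with a conditional probability $\omega(TW)$. This is $1/2$ for $k=1$. For $k=2$ it is the angle between the two rows, divided by $2\pi$.

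For fixed $W$, we change the variable $w$ to $t$, with Jacobian $\alpha^{-k}|\det W|$. This gives

$$p_J=\int_{\mathbb R^k}\gamma\Big(\frac{D_J}{\sqrt v}\Big)\,\mathrm E\Big[\alpha^{-k}\varphi_k\Big(\frac{c_J-Wt}{\alpha}\Big)|\det W|\,\omega(TW)\Big]\,dt .$$

For fixed $t$, the vector $\alpha w+Wt$ has distribution $N(0,vI)$. Conditionally on this vector being $c_J$, the matrix $W$ is distributed as

$$W_t=\frac{c_Jt^T}{v}+W\Big(I-\frac{tt^T}{v}\Big)^{1/2}.$$

Hence, by Bayes' formula,

$$p_J=\int_{\mathbb R^k}v^{-k/2}\varphi_k\Big(\frac{c_J}{\sqrt v}\Big)\gamma\Big(\frac{D_J}{\sqrt v}\Big)\;\mathrm E\big[|\det W_t|\,\omega(TW_t)\big]\,dt. \tag{10}$$

We restrict the integral to $\|t\|\le r$, where $1\le1/v\le1+\Lambda^{-2}$. By Observation 4(b) and (5), the factor in front of the expectation is at least

$$(2\pi)^{-k/2}e^{-\lambda_J^2/(2v)}\ \ge\ \mu_J\,e^{-\lambda_J^2/(2\Lambda^2)}. \tag{11}$$

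Choose coordinates in which $t$ lies on the first axis. The first column of $W_t$ is then a constant vector plus $\alpha/\sqrt v$ times a standard normal vector. The other column, if there is one, is standard normal and independent of the first. The determinant is linear in the first column, so by symmetry and the triangle inequality,

$$\mathrm E|\det W_t|\ \ge\ \alpha\,\mathrm E|\det W|. \tag{12}$$

Here $\mathrm E|\det W|$ equals $\sqrt{2/\pi}$ for $k=1$, and $1$ for $k=2$.

For $k=1$, the range of integration has length $2r$, and $\omega=1/2$. Since $\alpha r\sqrt{2/\pi}\ge0.66/\Lambda$, we obtain (8).

For $k=2$, let $y_1,y_2$ be the rows of $TW_t$. An angle is not less than its sine, and $|\det T|\ge\sqrt{1-\rho^2}$. Hence

$$\omega(TW_t)\ \ge\ \frac{\sqrt{1-\rho^2}\;|\det W_t|}{2\pi\|y_1\|\,\|y_2\|}.$$

By (6), both $\mathrm E\|y_1\|^2$ and $\mathrm E\|y_2\|^2$ are at most $2+\lambda_J^2r^2/\alpha^4\le2(1+\lambda_J^2/\Lambda^2)$. The Cauchy–Schwarz inequality and (12) show that the expectation in (10) is at least

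$$\frac{\sqrt{1-\rho^2}}{2\pi}\cdot\frac{(\mathrm E|\det W_t|)^2}{\mathrm E(\|y_1\|\,\|y_2\|)}\ \ge\ \frac{\alpha^2\sqrt{1-\rho^2}}{4\pi(1+\lambda_J^2/\Lambda^2)}.$$

The range of integration has area $\pi r^2$, and $\alpha^2r^2/4\ge1/(6\Lambda^2)$. This proves (9). □

**Corollary 6** *We have*

$$\sum_i\mu_i\le3\Lambda,\qquad\sum_i\frac{\mu_i^2\lambda_i^2}{p_i}\le7\Lambda^4,\qquad\sum_i\frac{\mu_i^2\lambda_i^4}{p_i}\le7\Lambda^6. \tag{13}$$

*Under Assumption 2, we also have*

$$\sum_{i<j}\frac{\mu_{ij}^2\lambda_{ij}^2}{p_{ij}}=O\Big(\frac{\Lambda^6}{1-\rho^2}\Big). \tag{14}$$

*Proof* If $\lambda_i\le\Lambda$, then $\mu_i\le2.5\Lambda p_i$ by (8). Since $\sum_ip_i\le1$, such indices contribute at most $2.5\Lambda$, $6.25\Lambda^4$ and $6.25\Lambda^6$ to the respective sums in (13).

If $\lambda_i>\Lambda$, then $\mu_i\le1/(n\sqrt{2\pi})$. Moreover, for $j=1,2$,

$$\frac{\mu_i^2\lambda_i^{2j}}{p_i}\le\frac{\Lambda\,\lambda_i^{2j}}{0.66\sqrt{2\pi}}\;e^{-\lambda_i^2(1-\Lambda^{-2})/2}\le\frac{\Lambda^{2j+1}}{n}.$$

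In the last step we used that the middle expression decreases for $\lambda_i\ge\Lambda$, because $\Lambda^2-1\ge4$. There are at most $n$ such indices, and (13) follows.

If $\lambda_{ij}\le2\Lambda$, then $\mu_{ij}\le30e^2\Lambda^2p_{ij}/\sqrt{1-\rho^2}$ by (9). Since $\sum_{i<j}p_{ij}\le1$, these pairs contribute $O(\Lambda^6/(1-\rho^2))$ to (14). Each of the remaining terms, multiplied by $\sqrt{1-\rho^2}$, is $O(\lambda_{ij}^4e^{-0.4\lambda_{ij}^2})=O(\Lambda^4n^{-3})$. There are fewer than $n^2$ such terms. □

Up to the constant, the first inequality in (13) is Nazarov's bound on the Gaussian surface area of a polyhedron; see Klivans et al. (2008).

### 3.3 The span of the constraints found

The following is the sampling argument of Frieze et al. (2004), in the form we need.

**Observation 7** *Let the random set $S$ contain the indices returned by $m$ independent probes of order $k$. For each $J$ with $|J|=k$, let $Z_J$ be a fixed matrix whose columns lie in $E_J$. Then*

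$$\mathrm E\Big\|Q\sum_JZ_J\Big\|^2\ \le\ \frac1m\sum_J\frac{\|Z_J\|^2}{p_J}.$$

*Proof* Assign the matrix $Z_J/p_J$ to a probe that returns $J$, and the zero matrix to one that returns the empty set. The average $\widehat Z$ of these $m$ matrices has expectation $Z=\sum_JZ_J$. Its columns lie in $V$, so $\|QZ\|=\|Q(Z-\widehat Z)\|\le\|Z-\widehat Z\|$. By independence, $\mathrm E\|Z-\widehat Z\|^2$ is at most the stated bound. □

The quantities $p_J$ and $Z_J$ need not be computed. The method only uses the set $S$.

## 4 Estimating function values

The estimate of $F(z)$ is constructed in three steps.

1. Perform $m$ independent probes of order 1. Let $S$ be the set of the indices returned.
2. Compute the columns of $\Sigma$ with indices in $S$. From $m$ new samples of $\xi$, generate the images $LX_l$ of a recycled sample (2).
3. Let $\widehat F$ be the proportion of the indices $l$ for which $LX_l\le z$.

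**Theorem 8** *Let Assumption 1 hold, and let $z\in\mathbb R^n$ and $m\ge1$ be arbitrary. Then*

$$\mathrm E\widehat F=F(z)\qquad\text{and}\qquad\sqrt{\mathrm E\big(\widehat F-F(z)\big)^2}\ \le\ \frac{4\log n}{m}.$$

*The procedure uses $3m$ samples of $\xi$ and at most $m$ columns of $\Sigma$, hence at most $5m$ products. The remaining work is $O(nm^3)$ operations.*

*Proof* The effort was counted in Sects. 2 and 3.2. Given $S$, we apply Proposition 3 to the indicator function of $K$. This proves unbiasedness conditionally on $S$, so the mean square error is bounded by the expectation of the right-hand side of (3).

For $v,w\in\mathbb R^d$, the divergence theorem applied to the field $(w^Tx)\varphi_d(x)\,v$ gives

$$\int_K\big(v^Tw-(v^Tx)(w^Tx)\big)\varphi_d(x)\,dx=\sum_i\mu_i\,(v^Ta_i)(w^T\overline x_i).$$

In matrix form,

$$B_x=-\sum_i\mu_i\,a_i\overline x_i^{\,T}. \tag{15}$$

By (6), the $i$th term has norm at most $\mu_i\lambda_i$. Observation 7 and (13) give $\mathrm E\|QB_x\|^2\le7\Lambda^4/m$. An indicator has variance at most $1/4$, and so

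$$\mathrm E\big(\widehat F-F(z)\big)^2\le\frac1{m^2}+\frac{7\Lambda^4}{2m^2}=\frac{1+14\log^2n}{m^2}\le\frac{16\log^2n}{m^2}.\qquad\square$$

**Remark 9** Let $L$ be a given dense square matrix. If $m^2\le n$, then the products dominate the arithmetic. In this range, an error $\epsilon$ is reached with $O(n^2\epsilon^{-1}\log n)$ operations, against order $n^2\epsilon^{-2}$ for crude simulation. Both counts assume ordinary matrix multiplication.

## 5 Estimating gradients

Let Assumption 2 hold as well. Then $\partial F/\partial z_i=\mu_i$. Each partial derivative is a density value times a conditional normal probability, so Theorem 8 could be applied to the components one by one. That would multiply the number of products by $n$. We estimate all components together instead.

Given $x,y\in\mathbb R^d$, consider the ellipse $x(t)=x\cos t+y\sin t$ $(0\le t<2\pi)$. Let $f_i(x,y)=1/\sqrt{2\pi}$ if the ellipse leaves $K$ through the $i$th face, that is, if $x(t)\in K_i$ and $a_i^Tx'(t)>0$ for some $t$. Otherwise let $f_i(x,y)=0$.

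Each constraint is violated on an arc, possibly empty or complete, that is determined by $Lx$ and $Ly$. We have $f_i\neq0$ exactly when the $i$th arc has a starting point covered by no other arc. Hence all the $f_i$ are found by sorting, in $O(n\log n)$ operations. Such intersections of ellipses with polyhedra were used for sampling by Gessner et al. (2020). The first statement below is an instance of Rice's formula.

**Observation 10** *We have $\mathrm Ef_i(x,y)=\mu_i$. For $f_i$, both matrices $B_x$ and $B_y$ of Proposition 3 are equal to*

$$B_i=\frac12\Big(b_i\mu_i\,a_i\overline x_i^{\,T}-\sum_{j\ne i}\mu_{ij}\,\nu_{ij}\overline x_{ij}^{\,T}\Big), \tag{16}$$

*where $\nu_{ij}$ is the unit vector in the direction of $a_j-(a_i^Ta_j)a_i$.*

*Proof* The ellipse crosses the $i$th hyperplane outward at time $t$, with speed $s=a_i^Tx'(t)>0$, exactly when

$$(a_i^Tx,\ a_i^Ty)=(b_i\cos t-s\sin t,\ \ b_i\sin t+s\cos t).$$

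This map of $(s,t)$ is injective and has Jacobian $s$. The normal measure in these coordinates is therefore $\varphi(b_i)\,s\varphi(s)\,ds\,dt$. Given $(s,t)$, the components of $X=x(t)$ and $Y=x'(t)$ orthogonal to $a_i$ are independent and standard normal. The crossing lies in $K$ when the former component lies in $D_i$. Integrating, we get

$$\mathrm P(f_i\ne0)=\sqrt{2\pi}\,\varphi(b_i)\gamma(D_i)=\sqrt{2\pi}\,\mu_i .$$

Conditionally on $f_i\ne0$, the variables $t,X,Y$ are independent. The time $t$ is uniform, and $X$ has density $\varphi_d/\mu_i$ on $K_i$. Moreover $\mathrm E(YY^T)=I+a_ia_i^T$, because $\mathrm Es^2=2$. Substituting $x=X\cos t-Y\sin t$ and $y=X\sin t+Y\cos t$, we obtain

$$B_x=B_y=\frac12\int_{K_i}(xx^T-P_i)\,\varphi_d(x),\qquad P_i=I-a_ia_i^T .$$

On $K_i$ we have $xx^T-P_i=b_ia_ix^T+P_i(xx^T-I)$. The first term integrates to $b_i\mu_ia_i\overline x_i^{\,T}$. To the second we apply the divergence theorem within the hyperplane, as in (15). The boundary of $K_i$ consists of the faces $K_{ij}$, with outer normals $\nu_{ij}$. This gives (16). □

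The gradient estimate is constructed as follows. We perform $m$ probes of order 1 and $m$ probes of order 2, all independent, and collect the returned indices in $S$. From new samples we generate two independent recycled samples, and put $\widehat G_i=m^{-2}\sum_lf_i(X_l,Y_l)$.

**Theorem 11** *Let Assumptions 1 and 2 hold, and let $z\in\mathbb R^n$ and $m\ge1$ be arbitrary. Then*

$$\mathrm E\widehat G=\nabla F(z)\qquad\text{and}\qquad\mathrm E\big\|\widehat G-\nabla F(z)\big\|^2=O\Big(\frac{\log^3n}{(1-\rho^2)\,m^2}\Big).$$

*The procedure uses $7m$ samples of $\xi$ and at most $3m$ columns of $\Sigma$, hence at most $13m$ products. The remaining work is $O(nm^3+nm^2\log n)$ operations.*

*Proof* The probes take $5m$ samples and return at most $3m$ indices. The recycled samples take $2m$ further samples. Unbiasedness, conditionally on $S$, follows from Proposition 3 and Observation 10. Summing (3) over the components, we get

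$$\mathrm E\big\|\widehat G-\nabla F(z)\big\|^2\le\frac4{m^2}\sum_i\frac{\mu_i}{\sqrt{2\pi}}+\frac1m\sum_i\mathrm E\|QB_i\|^2 .$$

Fix $i$. We apply Observation 7 to the first term of (16) with $k=1$, taking a single nonzero $Z_J$. Since $\nu_{ij}\in E_{ij}$, we can also apply it to the sum in (16), with $k=2$. Using (6), we obtain

$$\mathrm E\|QB_i\|^2\le\frac1{2m}\Big(\frac{\mu_i^2\lambda_i^4}{p_i}+\sum_{j\ne i}\frac{\mu_{ij}^2\lambda_{ij}^2}{p_{ij}}\Big).$$

Summation over $i$ and Corollary 6 complete the proof. □

**Remark 12** Fábián et al. (2019) work with $-\log F$ at points where $F(z)\ge0.5$, and treat $F(z)$ as known. In that setting, $-\widehat G/F(z)$ is an unbiased gradient estimate of the kind required in their Assumption 3. For fixed $\rho$, a variance tolerance $\epsilon^2<1$ is met with $O(\epsilon^{-1}\log^{3/2}n)$ products.

## 6 Bounding the effort from below

We now consider an arbitrary randomized method that knows $n,d,z$ and accesses $L$ only through products. The method may be biased, may choose its products adaptively, and may perform unlimited exact arithmetic.

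### 6.1 Functions of a hidden rotation

The argument uses the fact that the unexplored part of an invariant random matrix is again invariant. This is a standard device in lower bounds for matrix–vector products; see, e.g., Sun et al. (2019).

**Proposition 13** *Let $k=4q$, and let $U$ be uniformly distributed on the rotation group $SO(k)$. Let $h$ be a smooth function on a neighborhood of $SO(k)$ in $\mathbb R^{k\times k}$. Suppose that*

$$\mathrm E\|\nabla h(U)-\beta I\|^2\le\frac{k\beta^2}{100} \tag{17}$$

*for some $\beta\in\mathbb R$. Then every estimate of $h(U)$ based on at most $q$ products with $U$ or $U^T$ has error at least $|\beta|/2$.*

*Proof* Fix the internal randomness of the method. Each answer determines $U$ on one vector, since $U^Tw=v$ means $Uv=w$. The answers together determine $U$ on a subspace $H$ of dimension $j\le q$. Each request depends on the earlier answers only. Hence, by invariance and induction on the number of requests, $U$ is conditionally uniform among the rotations having the observed restriction to $H$.

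Thus $U=U_0+N_2U'N_1^T$, where $U_0$ is known and $U'$ is uniform on $SO(k-j)$. The columns of $N_1$ and $N_2$ are suitably oriented orthonormal bases of $H^\perp$ and $(UH)^\perp$. The entries of $U'$ are uncorrelated, with mean zero and variance $1/(k-j)$. Moreover, $H^\perp\cap(UH)^\perp$ has dimension at least $k-2j$. The conditional variance of $\operatorname{tr}U$ is therefore

$$\frac{\|N_1^TN_2\|^2}{k-j}\ \ge\ \frac{k-2j}{k-j}\ \ge\ \frac23 .$$

So every estimate of $\beta\operatorname{tr}U$ has error at least $\sqrt{2/3}\,|\beta|$.

The Poincaré inequality on $SO(k)$ states that $\operatorname{Var}g(U)\le\frac4{k-2}\mathrm E\|\nabla g(U)\|^2$ for smooth $g$; see Chapter 5 of Meckes (2019). By (17), the standard deviation of $h(U)-\beta\operatorname{tr}U$ is at most $0.3|\beta|$. The statement follows from the triangle inequality, as $\sqrt{2/3}-0.3>1/2$. □

### 6.2 Hiding a rotation in a normal distribution

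**Theorem 14** *There are absolute constants $c>0$ and $q_0$ with the following property. Let $q\ge q_0$, $n\ge8q$ and $d=2n$, and consider any method that estimates $F(z)$ from at most $q$ products.*

(a) *For some $z$ and some $L$ of rank $n$, the error is at least $c\log q/q$.*

(b) *For some $z$ and some $L$ of rank $n$, with all variances equal to 1 and $F(z)\ge0.9$, the error is at least $c/q$.*

*Proof* Let $k=4q$, and let $U$ be as in Proposition 13. We construct two families of distributions depending on $U$, of dimensions $k$ and $2k$. In both, a product with $L$ or $L^T$ can be computed from one product with $U$ or $U^T$. We verify (17) for $h(U)=F(z)$. A lower bound on the mean square error for random $U$ then holds for some fixed $U$ as well.

To reach dimension $n$, we append independent standard normal components. We give them thresholds so large that $F(z)$ is multiplied by a known factor between $0.95$ and $1$. Zero columns are added to make $d=2n$.

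Let $\delta=0.01$, and define $t$ by $1-\Phi(t)=\delta/k$. As $k\to\infty$,

$$t^2\sim2\log k\qquad\text{and}\qquad\varphi(t)\sim\delta t/k .$$

Since $t^2k^{-1/3}\to0$, replacing $t$ by $t(1+O(k^{-1/3}))$ changes $\varphi(t)$ and $1-\Phi(t)$ by factors $1+o(1)$ only. Call $U$ *regular* if all its entries are at most $k^{-1/3}$ in absolute value. Each row of $U$ is uniform on the sphere, so regularity fails with probability at most $2k^2e^{-k^{1/3}/2}$. The estimates below are uniform over regular $U$.

Let $F_i$ and $F_{ij}$ denote partial derivatives in $z$. For $i\ne j$, the derivative $F_{ij}$ is the density of $(\xi_i,\xi_j)$ at $(z_i,z_j)$, multiplied by the conditional probability that the other constraints hold. The derivative $F_i$ has the analogous form. We also use

$$dF=\frac12\sum_{i,j}F_{ij}\,d\Sigma_{ij}\qquad\text{and}\qquad\sum_j\Sigma_{ij}F_{ij}=-z_iF_i . \tag{18}$$

The first identity is the heat equation for normal distributions (Plackett 1954). The second follows by differentiating $F_i$ along the $i$th column of $\Sigma$, which leaves the conditional probability unchanged.

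*The family for (a).* With independent standard normal $x,y\in\mathbb R^k$, let

$$\xi=x+(I+U)y,\qquad\Sigma=3I+U+U^T\succeq I,\qquad z_i=\sqrt3\,t .$$

We extend $h$ beyond $SO(k)$ through this formula for $\Sigma$. By (18), $\nabla h(U)=(F_{ij})$.

Let $U$ be regular. Given $\xi_i=z_i$, each other component has mean $O(tk^{-1/3})$ and variance $3+O(k^{-1/3})$. It exceeds its threshold with probability $(1+o(1))\delta/k$. By Boole's inequality, $\sqrt3F_i/\varphi(t)$ lies between $1-\delta-o(1)$ and $1+o(1)$. For $i\ne j$, the bivariate density gives $F_{ij}=O(\varphi(t)^2)$. The second identity in (18) now yields

$$F_{ii}=-\frac{z_iF_i}{\Sigma_{ii}}+O\big(k^{2/3}\varphi(t)^2\big).$$

Put $\beta=-t\varphi(t)/3$, so that $|\beta|$ has order $\log k/k$. For large $k$ we obtain

$$\big|(\nabla h)_{ii}-\beta\big|\le0.03|\beta|,\qquad(\nabla h)_{ij}=O(|\beta|/k)\quad(i\ne j). \tag{19}$$

*The family for (b).* Let $s=1/t^2$. With independent standard normal $x,y,w,w'\in\mathbb R^k$, let the random vector consist of the two blocks

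$$\xi=\sqrt{1-2s}\;x+\sqrt s\,(y+w),\qquad\xi'=\sqrt{1-2s}\;x+\sqrt s\,(Uy+w').$$

Let all thresholds be $t$, so that $F(z)\ge1-2\delta$. Both blocks have covariance matrix $I$, their cross-covariance is $\mathrm E(\xi'\xi^T)=(1-2s)I+sU$, and $\Sigma\succeq sI$. Again we extend $h$ through these covariance formulas. Writing $i'$ for the index of $\xi'_i$, we have $(\nabla h)_{ij}=sF_{i'j}$ by (18).

Let $U$ be regular. The correlation of $\xi_i$ and $\xi'_i$ is $\rho_i=1-2s(1+o(1))$. Their joint density at $(t,t)$ is

$$\frac{e^{-t^2/(1+\rho_i)}}{2\pi\sqrt{1-\rho_i^2}}=(1+o(1))\,\frac{t\varphi(t)}{\sqrt{8\pi e}} .$$

Any other component has covariances $O(sk^{-1/3})$ with this pair. Given $\xi_i=\xi'_i=t$, its mean is $O(tsk^{-1/3})$ and its variance is $1-O(sk^{-2/3})$. By Boole's inequality, all other constraints hold with conditional probability at least $1-2\delta-o(1)$. For $i\ne j$ we again have $F_{i'j}=O(\varphi(t)^2)$. Hence (19) holds for large $k$ with $\beta=\varphi(t)/(t\sqrt{8\pi e})$, which has order $1/k$.

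*Verification of (17).* For regular $U$, (19) gives

$$\|\nabla h(U)-\beta I\|^2\le0.0009\,k\beta^2+O(\beta^2).$$

For the remaining $U$ a crude bound is enough. Differentiating $F(z-Lv)=\int_K\varphi_d(x-v)\,dx$ twice at $v=0$ shows that $L^T\nabla^2F(z)L$ is the matrix $B_x$ of (15). Bessel's inequality gives $\frac12\|B_x\|^2\le\frac14$. Hence $\|\nabla^2F(z)\|$ is at most the reciprocal of the smallest eigenvalue of $\Sigma$, and $\|\nabla h(U)\|\le1$ in both families. The contribution of irregular $U$ to (17) is thus smaller than any power of $1/k$.

Therefore (17) holds for large $k$, and Proposition 13 proves both statements. □

Applying Theorem 8 with $m=\lfloor q/5\rfloor$, we obtain

**Corollary 15** *Fix $A>1$. Let $q$ be sufficiently large, and let $8q\le n\le q^A$. The least worst-case error in $F(z)$ attainable with $q$ products, over all $z$ and all $L$ of rank $n$, lies between*

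$$\frac cA\cdot\frac{\log n}{q}\qquad\text{and}\qquad40\,\frac{\log n}{q}.$$

**Remark 16** Append to the family (b) an independent standard normal component with threshold $0$. The corresponding partial derivative is $\varphi(0)F(z)$, so gradient estimates also have worst-case error of order at least $1/q$. These distributions satisfy Assumption 2 with $\rho=1-s$, for which $1/(1-\rho^2)=O(\log q)$. For this class, Theorem 11 is optimal up to logarithmic factors.

## 7 Conclusion and discussion

We asked how much accuracy can be gained by recycling a number of products well below the dimension. For nondegenerate normal distribution functions, the error can be made to decrease in inverse proportion to the number of products, with a factor $\log n$. No decay, sparsity or approximate low rank of the covariance matrix is needed. The gain comes from formula (15): the quadratic part of the indicator of a polyhedron is a sum of rank-one terms, one for each constraint, and random lines find the important terms. Under Assumption 2, the whole gradient obeys the same rate, with a further factor of order $\sqrt{\log n/(1-\rho^2)}$.

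These results concern orders of magnitude, and we have not carried out a computational study. With our constants, the guarantee of Theorem 8 overtakes the worst-case error of $5m$ crude samples only when $m>320\log^2n$. The method is of interest when products dominate the cost. If all $n$ products are affordable, the matrix can simply be read.

Two questions remain open. For unit variances, a factor $\log n$ separates Theorem 8 from Theorem 14(b). We also do not know whether the dependence on $\rho$ in Theorem 11 can be removed.
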